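\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\cF}{{\mathcal F}}
\newcommand{\ex}{\mathop{\mathrm{ex}}}
\numberwithin{equation}{section}

\title{Markov bases for Sudoku grids and the growth of their degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Markov bases for the set of $N\times N$ Sudoku grids with
$n\times n$ boxes, where $N=n^2$. For every $n\ge3$ we show that the grids
are connected by moves of degree at most $2N$, each confined to three rows
of one band or to three columns of one stack. For $n=3$ this is a Markov
basis of degree at most 18 for the ordinary Sudoku, which solves a problem
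posed by Hara and Takemura. We also prove that, for large $n$, every Markov
basis contains a move of degree greater than a fixed positive power of $N$.
In fact, in almost every large grid, almost all cells cannot be changed by
any sequence of smaller moves.
\end{abstract}

\noindent
{\it Key words:} cycle switching, Latin squares, Markov degree, random
Sudoku, zero-one tables

\section{Introduction}

In the method of \citet{DS}, a set of tables with given marginals is
sampled by a random walk whose steps are taken from a Markov basis.
\citet{HT} studied this method for tables with zero-one entries, and noted
that Latin squares and Sudoku grids form fibers of such tables. They ended
their paper with the problem of deriving a Markov basis for the ordinary
$9\times9$ Sudoku. Such a basis gives a Markov chain for randomizing over
all Sudoku designs, and not only over the rearrangements of one of them.

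For Latin squares the corresponding problem was solved by \citet{JM}, whose
moves between Latin squares alter at most three rows. These moves need not
respect the boxes of a Sudoku grid. \citet{FRR} computed a Markov basis for
$4\times4$ Sudoku grids by algebraic methods, but their computation is not
feasible for $9\times9$ grids \citep[see also][]{DeS}. The Graver basis is
a valid answer in principle \citep[Proposition 2.1]{HT}, but we know of no
earlier explicit Markov basis for the ordinary Sudoku or for larger ones.

Here we give one for $N\times N$ grids with $n\times n$ boxes, $N=n^2$, for
all $n\ge3$. It suffices to rearrange three rows of one band or three
columns of one stack, changing at most $2N$ cells at a time. The proof uses
no computation.

It is then natural to ask whether much smaller moves would do. For Latin
squares, the lower bounds known to us are logarithmic in $N$ and come from
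special squares, namely group tables \citep{DK}. A typical Latin square
admits about $N^2/4$ moves of degree four \citep{KSS}. We show that a
typical large Sudoku grid is far more rigid. For each $\varepsilon>0$ there
is $\gamma>0$ such that, in almost every grid, all but
$N^{3/2+\varepsilon}$ of the $N^2$ cells stay fixed under arbitrarily long
sequences of moves of degree at most $N^\gamma$. So the least degree of a
Markov basis grows polynomially in $N$.

The paper is arranged as follows. The remainder of this section fixes
notation and recalls facts on perfect matchings. Section \ref{sec:basis}
gives the Markov basis. Section \ref{sec:small} treats moves of small
degree, by combining a probability bound for random grids with an
inequality for primitive moves. Section \ref{sec:remarks} lists some
remaining questions.

\subsection{Notation and preliminary facts}

Throughout, $n\ge3$ and $N=n^2$. An {\it array} $L$ assigns a symbol
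$L(r,c)\in[N]=\{1,\dots,N\}$ to each cell $(r,c)\in[N]^2$. The triples
$(r,c,L(r,c))$ are its {\it entries}. The rows are divided into $n$
{\it bands} of $n$ rows, and the columns into $n$ {\it stacks} of $n$
columns. Band $a$ and stack $b$ meet in the {\it box} $(a,b)$. A row meets
a stack in a {\it minirow}, and a column meets a band in a
{\it minicolumn}. We identify minirows and minicolumns with their sets of
symbols. A {\it line} is a row or a column.

A line or box is {\it valid} if it contains each symbol once. A {\it grid}
is an array whose lines and boxes are all valid. The indicator of the
entries of a grid is a zero-one table whose cell, row--symbol,
column--symbol and box--symbol marginals all equal one. Thus the set
$\cF_n$ of grids is a fiber. We only need moves that are differences of two
grids, and the degree of such a move is the number of cells it changes. A
set of moves connecting $\cF_n$ is a {\it Markov basis} for $\cF_n$.

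By K\"onig's theorem, every perfect matching of a regular bipartite graph
extends to a decomposition into perfect matchings, and such a decomposition
exists. We also use the theorem that the Birkhoff model has Markov degree
at most three \citep{YOT}, in the following form. Its version for edge
colorings is due to Asratian and Mirumian \citep[see][]{As}.

\begin{proposition}\label{prop:three}
Two sequences of permutation matrices with the same length and the same sum
are connected by steps which preserve the sum and replace at most three
terms by permutation matrices.
\end{proposition}

Fix two rows $r,r'$ of a band. To {\it switch} a column is to exchange its
symbols in these rows. In a grid, the {\it successor} of a column $c$ is
the column in which row $r$ contains $L(r',c)$. The cycles of this
permutation of the columns are the {\it row cycles} of $(r,r')$. More
generally, for an array $L$, let $R(r,r')$ be the digraph on the symbols
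with an arc from $L(r,c)$ to $L(r',c)$ for each column $c$. All these
notions, and the next lemma, have transposed versions for columns of a
stack.

\begin{lemma}\label{lem:repair}
Let $L$ be an array with valid boxes. Suppose that all rows of some band
are valid, except possibly for a set $Q$ of two or three rows. Let $\Sigma$
be the set of symbols which do not occur exactly once in each row of $Q$.
Then the rows of $Q$ can be made valid in at most $3|\Sigma|$ steps. Each
step switches the columns of a directed path in some $R(r,r')$,
$r,r'\in Q$, with both ends in $\Sigma$.
\end{lemma}

\begin{proof}
Each symbol occurs $|Q|$ times in $Q$. So if $x$ is repeated in $r\in Q$,
it is absent from some $r'\in Q$. In $R(r,r')$ there is a directed path
from $x$ to a symbol $y$ whose indegree exceeds its outdegree. Switching it
moves one copy of $x$ from $r$ to $r'$ and one copy of $y$ from $r'$ to
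$r$, and changes no other row--symbol count. The sum of the squared counts
falls by at least two. Initially it exceeds its minimum by at most
$6|\Sigma|$.
\end{proof}

We call this procedure a {\it repair} of $Q$. It only moves symbols within
minicolumns, among the rows of $Q$. Symbols outside $\Sigma$ have indegree
and outdegree one throughout. Hence, when $|\Sigma|$ is bounded, the
result of the repair together with $Q$ and $\Sigma$ leaves a bounded
number of possibilities for $L$.

\section{A Markov basis for Sudoku grids}\label{sec:basis}

This section is devoted to the following theorem.

\begin{theorem}\label{thm:basis}
For $n\ge3$, the moves of degree at most $2N$ which are confined to three
rows of one band or to three columns of one stack form a Markov basis for
$\cF_n$.
\end{theorem}

We first work with larger moves. A {\it band step} is any move confined to
one band, and a {\it stack step} is any move confined to one stack.

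A {\it pattern} $\rho_a$ for band $a$ assigns a set of $n$ symbols to each
minirow of the band, so that the sets in each box, and the sets in each
row, partition $[N]$. Let $\rho=(\rho_1,\dots,\rho_n)$. For each stack $b$,
join every row to the symbols of its minirow in $b$. This gives an
$n$-regular bipartite graph $G_b$. A grid with pattern $\rho$ amounts to a
decomposition of each $G_b$ into $n$ ordered perfect matchings, which are
the columns of the stack. Hence every $\rho$ is the pattern of a grid, and
all grids with pattern $\rho$ are connected by stack steps. We write
$\rho\sim\rho'$ if grids with these patterns are connected by band and
stack steps.

We say that two symbols in different minirows of a box can be
{\it aligned} if they lie in one column of that box in some grid with
pattern $\rho$. Alignments in different stacks can be made independently.

\begin{lemma}\label{lem:hall}
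Suppose that symbols $x,y$ in different minirows of box $(a,b)$ cannot be
aligned. Then there is a proper subset $Y$ of $[N]$ such that
\begin{enumerate}
\item[(i)] $Y$ is a union of minirows in every box $(a',b)$, $a'\ne a$;
\item[(ii)] $Y$ is the disjoint union of some minirows of box $(a,b)$ and a
set $Z$ with $|Z|=n$ and $x,y\in Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r,r'$ be the rows of $x,y$. No perfect matching of $G_b$ contains both
$rx$ and $r'y$. By Hall's theorem there is a set $X$ of rows, avoiding $r$
and $r'$, whose neighborhood $Y$ satisfies $|Y\setminus\{x,y\}|<|X|$. By
regularity $|Y|\ge|X|$, so $Y$ contains $x$ or $y$. Then some edge joins
$Y$ to a row outside $X$, and $|Y|>|X|$. Therefore $|Y|=|X|+1$ and
$x,y\in Y$.

Let $Z_{a'}$ be the set of symbols of $Y$ not covered by the rows of $X$ in
band $a'$. The $n$ numbers $|Z_{a'}|$ are congruent modulo $n$, their sum
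is $n|Y|-n|X|=n$, and $|Z_a|\ge2$. Hence $|Z_a|=n$ and the others vanish.
Finally $|Y|\le(n-2)n+n<N$.
\end{proof}

Write $\rho_a\approx\rho_a'$ if these patterns are joined by a chain of
patterns in which consecutive terms differ in only two rows. For two rows
$r,r'$ of a band, a {\it circuit} is a cyclic sequence of distinct symbols
$x_1,\dots,x_j$ such that $x_i$ in row $r$ and $x_{i+1}$ in row $r'$ lie in
the same stack. We call the pair $(x_i,x_{i+1})$ a {\it passage} through
that stack. To {\it flip} the circuit is to exchange the rows of the two
symbols in every passage. This gives another pattern. If the two symbols
of every passage share a column, then the flip is a band step.

Regard each symbol as an arc from its stack in row $r'$ to its stack in
row $r$. If two patterns differ only in these rows, the symbols on which
they differ form a digraph with equal indegrees and outdegrees. So they
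differ by flips of circuits with at most one passage through each stack.

Two bands $a,a'$ are {\it linked} if in no stack $b$ is there a nonempty
proper subset of $[N]$ which is a union of minirows in both $(a,b)$ and
$(a',b)$. By Lemma \ref{lem:hall}, if two bands other than $a$ are linked,
then any two symbols in different minirows of a box of band $a$ can be
aligned. Consequently,
\begin{equation}\label{eq:linked}
\begin{gathered}
\text{if two bands other than $a$ are linked, then replacing}\\
\text{$\rho_a$ by any $\rho_a'\approx\rho_a$ gives a pattern $\rho'\sim\rho$.}
\end{gathered}
\end{equation}
The next lemma shows that linked bands can always be produced.

\begin{lemma}\label{lem:escape}
Let $a\ne a'$. For every $\rho$ there is $\rho'\sim\rho$, differing from
$\rho$ only in band $a$, such that $\rho'_a\approx\rho_a$ and the bands
$a,a'$ are linked in $\rho'$.
\end{lemma}

\begin{proof}
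Let $H_b$ be the bipartite multigraph whose vertices are the minirows of
$(a,b)$ and $(a',b)$ and whose edges are the symbols. The bands are linked
if and only if all $H_b$ are connected. Suppose that $H_{b_0}$ is not.
Choose rows $r,r'$ of band $a$ which are {\it separated} in $b_0$, that is,
whose minirows lie in different components of $H_{b_0}$. Changing only
these two rows does not change the graphs obtained from the $H_b$ by
identifying their two minirows. So it suffices to realize a flip after
which $r,r'$ are not separated in $b_0$ and are not newly separated
elsewhere. This lowers the total number of components, and we can repeat.

Let $S_b$ be the set of the $2n$ symbols in rows $r,r'$ of stack $b$.
Consider the sets $W$ which are unions of minirows of $(a',b)$, and which
contain or avoid each minirow of $(a,b)$ outside the rows $r,r'$. They form
an algebra of sets, and $|W\cap S_b|$ is always a multiple of $n$. Hence
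they induce at most one partition of $S_b$ into two sides of size $n$. We
call it the {\it split} of $b$. It is unaffected by flips in $r,r'$, and
$r,r'$ are separated in $b$ exactly when their minirows are the two sides
of a split.

Two symbols $x,y$, one in each of the rows $r,r'$, on opposite sides of a
split can be aligned. Otherwise take $Y,Z$ from Lemma \ref{lem:hall} and a
set $W$ inducing the split. Both $|Y\cap W|$ and $|(Y\setminus Z)\cap W|$
are multiples of $n$, whereas $0<|Z\cap W|<n$.

Now fix a grid with pattern $\rho$. Call a stack {\it critical} if it has a
split and, in each of its columns, the symbols in rows $r,r'$ are on
opposite sides. The {\it type} of such a column is the side of its symbol
in row $r$. Switching columns of a noncritical stack never separates
$r,r'$ there. The stack $b_0$ is critical, and all its columns have one
type. Call a column of a critical stack {\it lonely} if no other column of
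the stack has its type. As $n\ge3$, each stack has at most one lonely
column, and $b_0$ has none.

From each column of $b_0$, follow successors until the first return to
$b_0$. These $n$ walks have disjoint interiors, so one of them contains no
lonely column. The symbols shared by its consecutive columns form a
circuit. It has one passage through $b_0$, whose symbols are on opposite
sides, and every other passage is a column of the grid.

Suppose that some critical stack has two or more passages, all of one type.
Counting from $b_0$, let $(x_i,x_{i+1})$ be the first and
$(x_{i'},x_{i'+1})$ the last of them. Delete $x_{i+1},\dots,x_{i'}$. The
stack now has the single passage $(x_i,x_{i'+1})$, whose symbols are on
opposite sides, and other stacks only lose passages. Repeat this as long
as possible. In the end, a passage which is not a column is the only
passage through its stack, and it can be aligned. So the flip of the final
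circuit is realized by stack steps followed by a band step.

It remains to examine the critical stacks which have a passage. If there
are several passages, they are columns of both types, and both types are
present after the flip. If there is one, as in $b_0$, the symbol leaving
row $r$ came from a column which was not lonely. Then row $r$ retains a
symbol from that side and receives one from the other side. In neither case
are $r,r'$ separated afterwards.
\end{proof}

\begin{lemma}\label{lem:class}
If $\rho_a\approx\rho'_a$ for all $a$, then $\rho\sim\rho'$.
\end{lemma}

\begin{proof}
We may assume that the patterns differ in a single band, say band 3, and
we display only the first three bands. By Lemma \ref{lem:escape},
$\rho\sim(\rho_1,\tau_2,\rho_3)$ and $\rho'\sim(\rho_1,\tau_2',\rho_3')$,
where $\tau_2\approx\rho_2\approx\tau_2'$ and both $\tau_2,\tau_2'$ are
linked with $\rho_1$. The same lemma provides $\tau_3\approx\rho_3$ linked
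with $\rho_1$. Three applications of (\ref{eq:linked}) give
\[
(\rho_1,\tau_2,\rho_3)\sim(\rho_1,\tau_2,\tau_3)\sim
(\rho_1,\tau_2',\tau_3)\sim(\rho_1,\tau_2',\rho_3').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:basis}]
We first show that $\rho\sim\rho'$ for all patterns. A pattern for one band
is a sequence of $N$ permutation matrices of order $n$, one for each
symbol, whose sum has all entries equal to $n$. By Proposition
\ref{prop:three} we may assume that $\rho,\rho'$ differ in one band $a$ and
in at most three symbols. In each box, the symbols which change rows, if
any, then permute two or three distinct rows cyclically. Placing them in
one column, we get fillings $F,F'$ of band $a$ with patterns
$\rho_a,\rho'_a$ and with the same minicolumns.

Take a grid with pattern $\rho$. Its band $a$ can be turned into $F$ by
transpositions within minirows. To carry out a transposition of $x,y$ in
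box $(a,b)$, exchange $x$ and $y$ throughout stack $b$. All columns, all
boxes and the rows of band $a$ stay valid. In each other band at most two
rows become invalid, and we repair them by Lemma \ref{lem:repair}. In this
way we obtain a grid with $F$ in band $a$, in which the pattern of every
other band $a'$ is $\approx\rho_{a'}$. Replacing $F$ by $F'$ is a band
step. Applying Lemma \ref{lem:class} before and after this step gives
$\rho\sim\rho'$.

Thus band and stack steps connect $\cF_n$. A band step preserves the
minicolumns, so it preserves the sum of the $n$ column--symbol permutation
matrices given by the rows of the band. By Proposition \ref{prop:three} it
is a sequence of moves on three rows. Let $L\to L'$ be such a move. One of
the three cyclic shifts of these rows in $L'$ gives a grid $L''$ which
agrees with $L$ in at least $N$ of their $3N$ cells. The move $L\to L''$
has degree at most $2N$, and $L''\to L'$ takes at most two exchanges of
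rows, each of degree $2N$. Stack steps are treated in the same way.
\end{proof}

For the ordinary Sudoku we obtain the following sampler. Choose one of the
three bands and three stacks at random, erase it, and refill it uniformly
among the valid possibilities. This chain is symmetric and aperiodic, and
by Theorem \ref{thm:basis} it converges to the uniform distribution on all
$9\times9$ grids. In this case, and for all odd $n$, three lines cannot be
replaced by two.

\begin{proposition}
For odd $n$, the moves confined to two rows of one band or to two columns
of one stack do not connect $\cF_n$.
\end{proposition}

\begin{proof}
A grid gives a bijection from cells to symbols for each box, from stacks to
rows for each band and symbol, and from bands to columns for each stack and
symbol. Consider the product of all their signs. A move on two rows which
switches $\lambda$ columns applies $\lambda$ transpositions to bijections
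of the first kind, $\lambda$ to those of the second kind and none to those
of the third. So it preserves the product, and so does a move on two
columns. Exchanging two symbols throughout the grid multiplies the product
by $(-1)^N=-1$.
\end{proof}

\section{Non-connectivity results for moves of small degree}
\label{sec:small}

We now let $n$ grow.

\begin{theorem}\label{thm:frozen}
For every $\varepsilon>0$ there is $\gamma>0$ with the following property.
Let $L$ be uniformly distributed on $\cF_n$. With probability tending to
one as $n\to\infty$, there is a set of at most $N^{3/2+\varepsilon}$ cells
outside which $L$ agrees with every grid reachable from $L$ by moves of
degree at most $N^\gamma$.
\end{theorem}

A cyclic shift of the symbols changes every cell. Hence Theorems
\ref{thm:basis} and \ref{thm:frozen} have the following consequence.

\begin{corollary}\label{cor:degree}
Let $\mu(n)$ be the least $k$ such that moves of degree at most $k$ connect
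$\cF_n$. There is an absolute constant $\gamma>0$ such that
$N^\gamma<\mu(n)\le2N$ for all sufficiently large $n$.
\end{corollary}

In the rest of this section $n$ is sufficiently large, and the constants
implicit in $O(\cdot)$ are absolute.

\subsection{The conditional probability of an entry}

\begin{theorem}\label{thm:prob}
Let $1\le K\le n^{1/4}$. Let $P$ be a set of fewer than $K$ entries of some
grid, with $K$ an integer, and let $(r,c,s)\notin P$. For $L$ uniform on
$\cF_n$,
\[
\Pr\bigl(L(r,c)=s \mid L\text{ contains }P\bigr)=O(K^4/N).
\]
\end{theorem}

For Latin squares, \citet{AM} obtained sharper, two-sided bounds on the
probability of containing given entries. Their switchings use arbitrary
pairs of rows and columns, whereas we must stay within bands and stacks.

Let $\Omega$ be the set of grids containing $P$, and let
$\Omega'\subset\Omega$ consist of those with $L(r,c)=s$. We may assume
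$\Omega'\ne\emptyset$. A line is {\it free} if it contains neither $(r,c)$
nor a cell of $P$. At most $K$ rows and $K$ columns are not free. A move
which changes only cells lying in at least one free line preserves
$\Omega'$.

We begin by restating the cycle switches and cross-switches of \citet{CGW}
in a form which shows that they apply to Sudoku. A {\it block}
$(r_1,r_2;c_1,c_2)$ is a $2\times2$ subarray of a box. Its four symbols are
distinct. They can be divided into pairs in three ways: horizontally,
vertically or diagonally. Deleting $c_1,c_2$ from the row cycles of
$(r_1,r_2)$ that contain them leaves two {\it row paths}. The ends of these
paths in $R(r_1,r_2)$ give a pairing $\Pi_R$ of the four symbols. It is
diagonal if $c_1,c_2$ lie on one row cycle and vertical otherwise.
Similarly, two {\it column paths} give a pairing $\Pi_C$, which is diagonal
if $r_1,r_2$ lie on one column cycle and horizontal otherwise.

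Rearrange the four symbols in the block. The rows can be made valid by
switching some of the row paths exactly when the new horizontal pairing is
not $\Pi_R$. Indeed, this says that the ends of each row path lie in
different rows. Likewise the columns can be made valid exactly when the
new vertical pairing is not $\Pi_C$. The paths to be switched are uniquely
determined, the two corrections do not interfere, and all boxes stay valid.
We call the resulting move a {\it block move}. For a given block, these
moves divide $\cF_n$ into classes of at most 24 grids.

\begin{lemma}\label{lem:block}
\begin{enumerate}
\item[(i)] Some block move switches a prescribed column path and not the
other one.
\item[(ii)] If $c_1,c_2$ lie on different row cycles, some block move puts
them on one row cycle without switching a prescribed row path.
\item[(iii)] Unless both $\Pi_R$ and $\Pi_C$ are diagonal, some block move
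puts the two symbols of row $r_1$ in diagonal position.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the requirement determines the column of each of the four symbols.
Two horizontal pairings remain possible, and one of them differs from
$\Pi_R$. In (ii) and (iii) we have $\Pi_R\ne\Pi_C$. For (ii), make $\Pi_R$
diagonal and $\Pi_C$ horizontal. If necessary, exchange the two rows of the
block, which changes for both row paths whether they are switched. For
(iii), make the old horizontal pairing diagonal. If $\Pi_R$ is vertical,
keep it vertical. Otherwise $\Pi_C$ is horizontal and $\Pi_R$ is diagonal,
and we make $\Pi_R$ vertical.
\end{proof}

In the next two lemmas $L$ is uniform on $\Omega'$, and $a$ is the band of
$r$.

\begin{lemma}\label{lem:pairs}
Let $b\ne b'$ be stacks and let $X$ be the minirow of row $r$ in $b'$. The
expected number of ordered pairs of distinct symbols $x,y\in X$ which lie,
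in box $(a,b)$, in one free row and in free columns is $O(n)$.
\end{lemma}

\begin{proof}
For such a triple $(L,x,y)$, let $(r_1,c_1)$ and $(r_1,c_2)$ be the cells
of $x,y$ in box $(a,b)$. Call another free row $r_2$ of band $a$
{\it useful} if Lemma \ref{lem:block}(iii) applies to $(r_1,r_2;c_1,c_2)$.
That block move preserves $\Omega'$ and $X$, and the new grid and $x,y$
determine the block. So the number $M$ of quadruples $(L,x,y,r_2)$ with
$r_2$ useful is at most $24n^2|\Omega'|$.

Consider the column cycle of $(c_1,c_2)$ through $r_1$. Every free row of
band $a$ off this cycle is useful. Hence there are $O(M/n)$ triples for
which at least half of these free rows are off the cycle.

For each remaining triple, there are at least a constant times $n^3$
choices of free rows $r_2,r_3,r_4$ of band $a$ such that $r_1,r_3,r_2,r_4$
are distinct and lie on the cycle in this order. Apply Lemma
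\ref{lem:block}(i) to $(r_3,r_4;c_1,c_2)$, switching the path through $r_2$
but not the path through $r_1$. In the new grid $L^*\in\Omega'$, row $r_1$
and $X$ are unchanged, and row $r_2$ has its symbols in $c_1,c_2$
exchanged. So $c_1,c_2$ lie on different row cycles of $(r_1,r_2)$ in one
of $L,L^*$, and $r_2$ is useful there. Each quadruple counted by $M$ arises
$O(n^2)$ times in this way. Thus the remaining triples also number
$O(M/n)=O(n|\Omega'|)$.
\end{proof}

Let $\eta\le1/4$ be a small constant, to be fixed below, with $1/\eta$ an
integer. Put
\[
m=\eta n/K,\qquad \ell=\lfloor\eta^2m^2/2\rfloor .
\]

\begin{lemma}\label{lem:long}
Let $r_2$ be a uniformly chosen free row of band $a$. The expected number
of columns on row cycles of $(r,r_2)$ of length at most $2\ell$ is
$O(\eta N)$, with a constant independent of $\eta$.
\end{lemma}

\begin{proof}
Call a column {\it light} if its cycle has at most $m$ columns in its
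stack. The cycles containing a column which is not free have at most
$Knm=\eta N$ light columns. Let $c_1$ be any other light column. There are
at least $n/2$ free columns $c_2$ in its stack and off its cycle. Merge the
two cycles by Lemma \ref{lem:block}(ii), without switching the path on the
cycle of $c_2$. Only free columns change. In the new grid, one of the two
row paths between $c_1$ and $c_2$ has fewer than $m$ columns in their
stack. So the new grid and $c_1$ leave $O(m)$ possibilities for $c_2$.
Double counting shows that the expected number of such $c_1$ is $O(Nm/n)$.
Thus the expected number of light columns is $O(\eta N)$.

Each symbol $x$ joins two consecutive columns of a cycle, namely its column
$c^-(x)$ in row $r_2$ and its column $c^+(x)$ in row $r$. Call $x$
{\it bad} if one of these columns is light, or $c^-(x)$ is not free, or at
least $1/\eta$ other symbols $y$ with $c^-(y)$ free give the same ordered
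pair of stacks. Sum Lemma \ref{lem:pairs} over $b,b'$ and average over
$r_2$. This shows that the expected number of pairs $x\ne y$ with
$c^-(x),c^-(y)$ free and with the same pair of stacks is $O(N)$. Hence the
expected number of bad symbols is $O(\eta N)$.

A cycle of length $\lambda\le2\ell$ has more than $m$ columns in at most
$\lambda/m$ stacks. So it carries at most
$(\lambda/m)^2/\eta\le\eta\lambda$ symbols which are not bad. Summing over
these cycles proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prob}]
We define a switching from $\Omega'$ to $\Omega$ and count it in two ways.

\smallskip\noindent
{\bf The switching.} Let $L\in\Omega'$ and let $(a,b)$ be the box of
$(r,c)$. Choose a symbol $u$, a free row $r_2$ of band $a$ and a free
column $c_2$ of stack $b$. Let $(r_1,c_1)$ be the cell of $u$ in box
$(a,b)$, and let $d$ be the column of $u$ in row $r$. The choice is
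{\it admissible} if $r_1\ne r_2$, $c_1\ne c_2$, and the lines $r_1,c_1,d$
and the row of $u$ in column $c$ are free. Then $d$ is not in stack $b$.

Choose a column $d_0$ in the stack of $d$, and let $d_1,d_2,\dots$ be its
iterated successors for $(r,r_2)$. Choose $1\le j\le\ell$, and let
$(r_3,d')$ be the cell of $s$ in the box of $(r,d_j)$. We require that
\begin{enumerate}
\item[(a)] $d_0,\dots,d_\ell$ are distinct, free, and different from $d$
and $c_2$;
\item[(b)] $d_j$ lies neither in stack $b$ nor in the stack of $d$, the
lines $r_3,d'$ are free, $r_3\notin\{r_1,r_2\}$, and $d'\ne d_j$.
\end{enumerate}
The {\it row part} of the switching exchanges the symbols in $(r,d)$ and
$(r_2,d_0)$, switches $d_1,\dots,d_{j-1}$ between $r$ and $r_2$, and
exchanges the symbols in $(r,d_j)$ and $(r_3,d')$. The {\it column part} is
its transpose, with its own choices corresponding to $d_0$ and $j$. We
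perform both parts, and we exchange $s$ in $(r,c)$ with $u$ in $(r_1,c_1)$.
Our requirements ensure that all cells involved are distinct.

All boxes stay valid. Put $w_i=L(r,d_i)=L(r_2,d_{i-1})$. In row $r$ the
replacements are $s\to u\to w_1\to\dots\to w_j\to s$, so this row stays
valid. In the same way column $c$ stays valid. The lines which may be
invalid form the groups
\[
\{r_1,r_2,r_3\},\qquad \{d,d_0\},\qquad \{d_j,d'\}
\]
and their three transposed counterparts. We call these lines {\it damaged}.
They are all free. The groups of rows lie in different bands, and the
groups of columns in different stacks. Only the counts of $s,u,w_1,w_j$ and
of the two counterparts of $w_1,w_j$ can be wrong. Repair the groups of
columns, and then the groups of rows, by a fixed rule as in Lemma
\ref{lem:repair}. The result is a grid $L'\in\Omega$.

\smallskip\noindent
{\bf The number of switchings.} Choose $L,u,r_2,c_2$ uniformly and
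independently. The choice is admissible with probability $1-O(K/n)$. Call a
column {\it safe} if its row cycle for $(r,r_2)$ is longer than $2\ell$,
and it and its next $\ell$ successors are free and different from $c_2$. By
Lemma \ref{lem:long}, the expected number of unsafe columns is
$O(\eta N)+(K+1)(\ell+1)=O(\eta N)$.

Of two safe columns in a stack, at most one is among the next $\ell$
successors of the other. So in at least one order they are a pair $(d,d_0)$
satisfying (a). It follows that in each stack at most $2\eta n+1$ safe
columns $d$ have fewer than $\eta n$ choices of $d_0$. Since $u$ is uniform,
so is $d$. The same argument applies to the column part. We can therefore
fix an absolute constant $\eta$ so that, with probability at least $1/2$,
the choice is admissible and each part has at least $\eta n$ choices
satisfying (a).

Now $\ell$ has order $N/K^2$. Condition (b) excludes $O(K)$ stacks and one
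column of each other stack, hence $O(Kn)\le\ell/2$ values of $j$. So the
total number of switchings is at least
\begin{equation}\label{eq:forward}
\tfrac12|\Omega'|\,N(n-K)^2(\eta n\ell/2)^2,
\end{equation}
which has order $|\Omega'|N^5/K^4$.

\smallskip\noindent
{\bf The number leading to a given grid.} Fix $L'\in\Omega$. We know
$u=L'(r,c)$. The repairs move a symbol only inside its box, between damaged
columns and then between damaged rows. Therefore, in $L'$:
\begin{itemize}
\item the symbol $s$ of row $r$ lies in column $d_j$ or $d'$;
\item the symbol $s$ of box $(a,b)$ lies in a row $r^*\in\{r_1,r_2,r_3\}$;
\item the symbol $u$ of the box of $(r,d)$ lies in
$\{r_1,r_2,r_3\}\times\{d,d_0\}$.
\end{itemize}
Guess the stack of $d$. For all guesses but one, the third item gives a
damaged row different from $r^*$, because $u$ occurs only once in $r^*$.
So there are at most $n\cdot n+n^2$ possibilities for this stack together
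with the set $\{r_1,r_2,r_3\}$. One column in each of $\{d,d_0\}$ and
$\{d_j,d'\}$ is now known, and there are at most $n^2$ possibilities for
the other two. With the column part, there are $O(N^4)$ possibilities for
all damaged lines and their names.

The symbols $w_1,w_j$ and their counterparts lie in $L'$ at intersections
of known lines, so there are $O(1)$ possibilities for them. The repairs can
then be undone in $O(1)$ ways. In the array so obtained, $d_i$ is the
column of $w_i$ in row $r_2$, and $w_{i+1}$ is in $(r,d_i)$, for $1\le i<j$.
This recovers the row part, and the column part is recovered likewise. Thus
$O(N^4)$ switchings lead to $L'$. Comparison with (\ref{eq:forward}) gives
$|\Omega'|/|\Omega|=O(K^4/N)$.
\end{proof}

\subsection{An inequality for primitive moves}

For a set $U$ of cells of a grid, count the bands, stacks, rows, columns
and symbols which occur in $U$, and put
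\[
\chi(U)=\#\text{bands}+\#\text{stacks}+\#\text{rows}+\#\text{columns}
+2\,\#\text{symbols}-2|U|.
\]
We call $\ex(U)=4-\chi(U)$ the {\it excess} of $U$. A single cell has
excess zero. Informally, a random grid should have about $n^{\chi(U)}$
copies of $U$.

A {\it row strip} is a sequence of distinct cells in two rows of one band,
in which consecutive cells alternately share a column and share a symbol,
starting in either way. A {\it column strip} is the transposed notion, and
a {\it strip} is either of these. A single cell is a strip. In a given
grid, a strip is determined by its length and its first two cells.

Let $L\to L'$ be a move and let $T$ be the set of cells it changes. For
$w\in T$, let $w^R,w^C,w^B$ be the cells which hold the symbol $L'(w)$ in
$L$, in the row, column and box of $w$ respectively. These three maps are
permutations of $T$ without fixed points. If a subset of $T$ is invariant
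under all three, changing only that subset gives a grid. So every move can
be carried out as a sequence of {\it primitive} moves, for which $T$ has no
nonempty proper invariant subset. None of them has larger degree than the
original move.

\begin{proposition}\label{prop:excess}
Let $L\to L'$ be primitive and let $T$ be partitioned into $q\ge2$ parts
$T_1,\dots,T_q$. Designate $f$ of the one-cell parts as {\em fresh}, and
let $q_0=q-f$. With excesses computed in $L$, put
$\Delta=\ex(T)-\sum_i\ex(T_i)$. Then $\Delta\ge0$. If $f\ge1$, then
$\Delta\ge1$, and the set of fresh cells is a disjoint union of
$O(\Delta+q_0)$ strips of $L$.
\end{proposition}

The linear systems in the proof are of a kind familiar in the theory of
Latin bitrades \citep[see][]{DHK}.

\begin{proof}
For each row meeting $T$, take the number of parts it meets minus one, and
let $e_{\rm row}$ be the sum of these numbers. Define
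$e_{\rm col},e_{\rm band},e_{\rm stack},e_{\rm sym}$ in the same way. Then
\begin{equation}\label{eq:delta}
\Delta=e_{\rm row}+e_{\rm col}+e_{\rm band}+e_{\rm stack}+2e_{\rm sym}
-4(q-1).
\end{equation}
A {\it class} is a minimal nonempty union of parts invariant under
$w\mapsto w^R$ and $w\mapsto w^C$. Let there be $g$ classes. Let $e'$ be
the sum of the values of $e_{\rm sym}$ computed within each class
separately. Then $e_{\rm sym}=e'+\sigma$, where $\sigma=\sum_t(g_t-1)$, the
sum is over the symbols $t$ of $T$, and $g_t$ is the number of classes
containing $t$.

\smallskip\noindent
{\bf Step 1.} Let $x,y,z$ be real functions of rows, columns and symbols.
Suppose that $x(w)+y(w)+z(L(w))=0$ for all cells $w$ of a class $\Gamma$.
Changing $\Gamma$ permutes symbols within each row and within each column.
Expanding the squares therefore gives
\[
\sum_{w\in\Gamma}\bigl(x(w)+y(w)+z(L'(w))\bigr)^2
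=\sum_{w\in\Gamma}\bigl(x(w)+y(w)+z(L(w))\bigr)^2=0 .
\]
Hence $z(L'(w))=z(L(w))$, and consequently
\begin{equation}\label{eq:rigid}
(x,y,z\circ L)\ \text{takes the same value at $w$, $w^R$ and $w^C$}
\qquad(w\in\Gamma).
\end{equation}
Assign to each part a real triple $(x,y,z)$ with sum zero. Require equal
$x$ for parts sharing a row, equal $y$ for parts sharing a column, and
equal $z$ for parts of one class sharing a symbol. By (\ref{eq:rigid}) the
solutions are constant on classes. Counting dimensions gives
\begin{equation}\label{eq:latin}
e_{\rm row}+e_{\rm col}+e'\ge2(q-g).
\end{equation}

If $g=1$ then $\sigma=0$. Suppose $g\ge2$. By primitivity no class $\Gamma$
is invariant under $w\mapsto w^B$. So some box contains cells $v\in\Gamma$
and $w\notin\Gamma$ with $v^B\notin\Gamma$ and $w^B\in\Gamma$. The distinct
symbols $L'(v),L'(w)$ each occur in $\Gamma$ and in another class. Hence
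$\sum_{t:g_t\ge2}g_t\ge2g$, and $\sigma\ge g$.

\smallskip\noindent
{\bf Step 2.} Divide the parts into {\it band groups} by the transitive
closure of sharing a band. Define {\it stack groups} and {\it box groups}
likewise. Form a bipartite multigraph $G$ whose vertices are the band
groups and the stack groups. Each box group is an edge, joining the two
groups which contain it. By primitivity $G$ is connected. Let it have $p$
vertices and $\kappa$ edges, so that its cycle rank is $\zeta=\kappa-p+1$.
We have $e_{\rm band}+e_{\rm stack}\ge2q-p$. With (\ref{eq:delta}) and
(\ref{eq:latin}) this gives
\begin{equation}\label{eq:main}
\Delta\ge2(\sigma-g+1)+(e'-p+2).
\end{equation}
By Step 1 the first term is nonnegative, and it is positive if $g\ge2$.

Let $\Phi$ be the space of real functions on $T$ which depend only on the
part and on the symbol in $L$. Let $\Phi_0$ be the subspace of those
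depending only on the class and the symbol. Then $\dim\Phi/\Phi_0=e'$. For
functions $\alpha$ on band groups and $\beta$ on stack groups,
$\alpha+\beta$ lies in $\Phi$. If it lies in $\Phi_0$, then
(\ref{eq:rigid}) shows that $\alpha$ and $\beta$ are invariant under
$w\mapsto w^R$ and $w\mapsto w^C$. They are also invariant under
$w\mapsto w^B$, so they are constant. Hence the functions $\alpha+\beta$
span a subspace of dimension $p-2$ in $\Phi/\Phi_0$. Thus $e'\ge p-2$ and
$\Delta\ge0$.

Suppose that $g=1$ and that $v$ is a fresh cell. Write $v=w_0^B$. By
symmetry we may assume that $v$ and $w_0$ lie in different rows. Consider
the functional $\varphi\mapsto\sum_w(\varphi(w^B)-\varphi(w))$, where $w$
runs over the cells of $T$ in the row of $w_0$. It vanishes on $\Phi_0$ and
on all $\alpha+\beta$. It equals one on the indicator of $v$, which belongs
to $\Phi$. So $e'>p-2$. This proves $\Delta\ge1$ whenever $f\ge1$.

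\smallskip\noindent
{\bf Step 3.} Call a fresh cell $v$ {\it regular} if the following hold.
\begin{enumerate}
\item[(1)] Exactly one other cell $v'$ of its class holds the symbol
$L(v)$, and $v'$ is fresh.
\item[(2)] Exactly one other cell $\hat v$ of $T$ lies in its box, and
$\hat v$ is fresh.
\item[(3)] The cells $v,v'$ share a band or a stack.
\end{enumerate}
Let $f_1$ fresh cells violate (1), let $f_2$ violate (2), and let $f_3$
satisfy (1) and (2) but not (3).

The symbol of a fresh cell $v=w^R$ also occurs in another part of its
class, at $w^C$. Suppose that a symbol occupies $i\ge1$ fresh cells of a
class. It contributes $i/2$ to $e'$ if they satisfy (1), and at least
$2i/3$ otherwise. So $e'\ge f/2+f_1/6$. At most $q_0$ box groups contain a
part which is not fresh. Each of the others consists of at least two fresh
cells in a single box. So $\kappa\le q_0+(f-f_2)/2+f_2/3$. Now
(\ref{eq:main}) gives
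\begin{equation}\label{eq:stable}
\Delta\ge e'-\kappa+\zeta+1\ge(f_1+f_2)/6+\zeta+1-q_0 .
\end{equation}

If $v=(r,c)$ satisfies (1) and $v'=(r',c')$, then $L'$ has the symbol
$L(v)$ in $(r,c')$ and $(r',c)$, and these cells belong to $T$. Suppose $v$
is counted by $f_3$. The four cells then lie in four boxes, which give a
closed walk of length four in $G$. It uses the box group of $v$ exactly
once, so this edge lies on a cycle of length at most four. The union of all
such cycles has at most $4\zeta$ edges, since a cycle with a new edge is
independent of the preceding ones. Hence $f_3\le8\zeta$. By
(\ref{eq:stable}), only $O(\Delta+q_0)$ fresh cells are not regular.

Let $v$ be regular. If $v,v'$ share a band, then $\hat v=(r',c)$, so
$\hat v,v,v'$ is a row strip. If they share a stack, it is a column strip.
Join each regular $v$ to those of $\hat v,v'$ which are regular. Adjacent
regular cells determine the same pair of lines, so each component of this
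graph is a path or cycle which forms a strip. A cycle is invariant under
the three maps, and so is all of $T$. Each path ends next to a fresh cell
which is not regular, and each such cell is next to at most two paths.
Taking these cells as one-cell strips completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:frozen}}

A move may make new moves available, so it is not enough to count the moves
applicable to $L$. We follow the growth of the region that has been
changed, in the manner of the argument of \citet{AL} for bootstrap
percolation.

Apply to $L$ any sequence of primitive moves of degree at most $k$. We
maintain a partition of the cells into {\it clusters}. Initially each cell
is a cluster. Each move merges all clusters which meet the set of cells it
changes. Thus the one-cell clusters are exactly the cells not yet changed.

\begin{lemma}\label{lem:cluster}
There is an absolute constant $C_0$ such that every cluster $U$ with more
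than one cell satisfies $|U|\le k\ex(U)$ and is a disjoint union of at most
$C_0\ex(U)$ strips of $L$.
\end{lemma}

\begin{proof}
The moves made so far only permute symbols within clusters. So the excess
of a union of clusters is the same in the current grid as in $L$. Suppose a
move changing $T$ merges $U_1,\dots,U_q$, $q\ge2$. Apply Proposition
\ref{prop:excess} with $T_i=T\cap U_i$, taking the previously unchanged
cells as fresh. These still hold their symbols from $L$. Formula
(\ref{eq:delta}) also applies to the partition of $\bigcup U_i$ into the
$U_i$, and each of its terms $e$ is at least as large there. Hence
\[
\ex(U_1\cup\dots\cup U_q)\ge\textstyle\sum_i\ex(U_i)+\Delta .
\]

Consider the merging moves which built $U$, and suppose that $h$ of them
had a fresh cell. Then $\ex(U)\ge\sum\Delta\ge h$ and $|U|\le kh$. Each of
these $h$ moves increases the number of clusters with more than one cell by
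at most one, and every other merging move decreases it. So there were at
most $2h$ merging moves. Each created one cluster, which was absorbed at
most once, so $\sum q_0\le2h$. Every cell of $U$ was fresh exactly once.
Thus $U$ is a disjoint union of $O(\sum\Delta+\sum q_0)=O(\ex(U))$ strips
of $L$.
\end{proof}

Let $2\le K\le n^{1/4}$ and $D\ge1$ be integers. Call a set $U$ of cells
{\it $D$-special} if $|U|\le K$, $\ex(U)=D$, and $U$ is a disjoint union of
at most $C_0D$ strips of $L$.

\begin{lemma}\label{lem:special}
There is an absolute constant $C_1\ge1$ such that, for $L$ uniform on
$\cF_n$, the expected number of $D$-special sets is at most
$n^4(K^{C_1}/n)^D$.
\end{lemma}

\begin{proof}
List the cells of $U$ strip by strip, using $t\le C_0D$ strips. Let
$\delta_i\in\{-2,\dots,4\}$ be the increase of $\chi$ when the $i$th cell
is added, starting from $\chi(\emptyset)=0$. Then $\sum_i\delta_i=4-D$.
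From the third cell of a row strip onwards, the band, the row, and either
the column or the symbol have occurred before. So $\delta_i\le0$ for these
cells, and the same holds in column strips.

Mark the index $i$ if its cell is one of the first two in a strip or if
$\delta_i\ne0$. There are at most $2t+(8t+D)=O(D)$ marked indices. A
{\it plan} specifies $|U|$, the positions where strips start, the marked
indices and their values $\delta_i$. There are $K^{O(D)}$ plans.

Fix a plan. Let $X_i$ count the sequences of $i$ entries of $L$ which
conform to its first $i$ steps, with $X_0=1$. If $i$ is unmarked, the $i$th
entry is determined by $L$ and the preceding entries, so $X_i\le X_{i-1}$.
Let $i$ be marked and fix the preceding entries. There are at most $K$ old
rows, $Kn$ new rows in old bands and $n^2$ rows in new bands. The same
holds for columns, and there are at most $K$ old and $n^2$ new symbols. So
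$O(K^3n^{\delta_i+2})$ triples give the increase $\delta_i$. By Theorem
\ref{thm:prob}, each is an entry of $L$ with conditional probability
$O(K^4/n^2)$. Hence
$\mathbb E X_i\le O(K^7)\,n^{\delta_i}\,\mathbb E X_{i-1}$. Multiplying
these bounds and summing over plans gives $K^{O(D)}n^{4-D}$.
\end{proof}

We can now finish the proof of Theorem \ref{thm:frozen}. Let
$\theta=\min(\varepsilon/2,1/10)$. Choose $\gamma>0$ so small that, for
large $n$, the numbers $k=\lfloor N^\gamma\rfloor$ and $K=4k^2$ satisfy
$K^{C_1}\le n^\theta$. By Lemma \ref{lem:special}, the probability that
there is a $D$-special set with $D\ge5$ is $O(n^{-1/2})$. The expected
number of cells lying in a $D$-special set for some $D\ge1$ is
$O(Kn^{3+\theta})=o(N^{3/2+\varepsilon})$. So, with probability tending to
one, all special sets have excess at most four, and their union $S$ has at
most $N^{3/2+\varepsilon}$ cells.

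Take such an $L$ and any sequence of moves of degree at most $k$, which we
may assume primitive. We claim that all clusters have at most $4k$ cells.
If this holds before a move, a cluster $U$ created by the move has at most
$k\cdot4k=K$ cells. By Lemma \ref{lem:cluster} it is special. Hence
$\ex(U)\le4$, and the same lemma gives $|U|\le4k$. This proves the claim
and shows that every cluster with more than one cell is special. Therefore
no cell outside $S$ is ever changed. \qed

\section{Concluding remarks}\label{sec:remarks}

We have given a Markov basis for Sudoku grids with $n\times n$ boxes for
every $n\ge3$, and shown that its degree is optimal up to the value of the
exponent of $N$. For large grids, a random walk using only moves of bounded
or polylogarithmic degree typically never alters more than a vanishing
fraction of the cells.

The exponent $\gamma$ in Corollary \ref{cor:degree} is small, and we have
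not tried to optimize it. The true order of $\mu(n)$ remains open. Our
lower bound is asymptotic and gives no information for $n=3$, where the
exact value of $\mu(3)\le18$ is also open.

We have proved irreducibility of the chain in Section \ref{sec:basis}, but
no bound on its mixing time. It would also be useful to treat rectangular
boxes, and more generally other partitions of a Latin square into regions.

\begin{thebibliography}{99}

\bibitem[Aizenman and Lebowitz(1988)]{AL}
M.~Aizenman and J.~L. Lebowitz.
Metastability effects in bootstrap percolation.
{\it J. Phys. A}, 21:3801--3813, 1988.

\bibitem[Allsop and Morris(2026)]{AM}
J.~Allsop and P.~Morris.
Universal probability bounds for partial Latin squares.
arXiv:2606.18174, 2026.

\bibitem[Asratian(2009)]{As}
A.~S. Asratian.
A note on transformations of edge colorings of bipartite graphs.
{\it J. Combin. Theory Ser. B}, 99:814--818, 2009.

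\bibitem[Cavenagh et~al.(2008)]{CGW}
N.~J. Cavenagh, C.~Greenhill and I.~M. Wanless.
The cycle structure of two rows in a random Latin square.
{\it Random Structures Algorithms}, 33:286--309, 2008.

\bibitem[DeSalvo(2015)]{DeS}
S.~DeSalvo.
Exact sampling algorithms for Latin squares and Sudoku matrices via
probabilistic divide-and-conquer.
arXiv:1502.00235, 2015.

\bibitem[Diaconis and Sturmfels(1998)]{DS}
P.~Diaconis and B.~Sturmfels.
Algebraic algorithms for sampling from conditional distributions.
{\it Ann. Statist.}, 26:363--397, 1998.

\bibitem[Dr\'apal et~al.(2010)]{DHK}
A.~Dr\'apal, C.~H\"am\"al\"ainen and V.~Kala.
Latin bitrades, dissections of equilateral triangles, and abelian groups.
{\it J. Combin. Des.}, 18:1--24, 2010.

\bibitem[Dr\'apal and Kepka(1989)]{DK}
A.~Dr\'apal and T.~Kepka.
On a distance of groups and latin squares.
{\it Comment. Math. Univ. Carolin.}, 30:621--626, 1989.

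\bibitem[Fontana et~al.(2010)]{FRR}
R.~Fontana, F.~Rapallo and M.~P. Rogantin.
Markov bases for sudoku grids.
Rapporto interno 4, Dipartimento di Matematica, Politecnico di Torino, 2010.

\bibitem[Hara and Takemura(2009)]{HT}
H.~Hara and A.~Takemura.
Connecting tables with zero-one entries by a subset of a Markov basis.
arXiv:0908.4461, 2009.

\bibitem[Jacobson and Matthews(1996)]{JM}
M.~T. Jacobson and P.~Matthews.
Generating uniformly distributed random Latin squares.
{\it J. Combin. Des.}, 4:405--437, 1996.

\bibitem[Kwan et~al.(2022)]{KSS}
M.~Kwan, A.~Sah and M.~Sawhney.
Large deviations in random Latin squares.
{\it Bull. Lond. Math. Soc.}, 54:1420--1438, 2022.

\bibitem[Yamaguchi et~al.(2014)]{YOT}
T.~Yamaguchi, M.~Ogawa and A.~Takemura.
Markov degree of the Birkhoff model.
{\it J. Algebraic Combin.}, 40:293--311, 2014.

\end{thebibliography}

\end{document}
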